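# A SHORT PROOF OF STRONG CONVERGENCE OF AN EXPLICIT VISCOSITY ALGORITHM FOR EQUILIBRIUM PROBLEM SYSTEMS AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahebi and Ebrahimi proved that an explicit viscosity algorithm in a real Hilbert space converges strongly to a common solution of finitely many monotone generalized equilibrium problems and the fixed point problem of a nonexpansive semigroup, provided such a solution exists. We derive their theorem from one inequality and one extraction of a weakly convergent subsequence. The proof needs no preliminary bound on the iterates, no asymptotic regularity, no ergodic lemma and no auxiliary lemma on real sequences. Their other hypotheses being kept, it removes the conditions on successive differences of the parameters, and the averaging times need only stay away from zero.

*2020 Mathematics Subject Classification.* Primary: 47H09, 47J25; Secondary: 47H20, 47J20.

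*Key words and phrases.* Viscosity approximation, nonexpansive semigroup, equilibrium problem system, inverse strongly monotone mapping, Hilbert space.

## 1. Preliminaries

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. If $C\subset H$ is nonempty, closed and convex, then $C$ is weakly closed, and the metric projection $P_C$ is nonexpansive. A point $p\in C$ equals $P_Cx$ exactly when $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

A *nonexpansive semigroup* on $C$ is a family $S=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $s\mapsto T(s)x$ is continuous. Its set of common fixed points is written $F(S)$. This set is closed and convex, because the fixed point set of a nonexpansive $T:C\to C$ is
$$F(T)=\{x\in C:\|x-Ty\|\le\|x-y\|\text{ for all }y\in C\},$$
and each of these inequalities becomes affine in $x$ after squaring.

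A *$\rho$-contraction* is a $\rho$-Lipschitz mapping with $\rho\in(0,1)$. A bounded linear operator $A$ is *strongly positive* with coefficient $\lambda>0$ if $\langle Ax,x\rangle\ge\lambda\|x\|^2$ for all $x$. We do not require $A$ to be self-adjoint. A mapping $\Psi:H\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle\Psi x-\Psi y,x-y\rangle\ge\mu\|\Psi x-\Psi y\|^2\qquad(x,y\in H).$$
Such a mapping is monotone and $1/\mu$-Lipschitz. For $F:C\times C\to\mathbb R$, put
$$GEPS(F,\Psi)=\{x\in C:F(x,y)+\langle\Psi x,y-x\rangle\ge0\text{ for all }y\in C\}.$$
The usual hypotheses on $F$ are that, for all $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{\theta\to0^+}F(\theta z+(1-\theta)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

Shimizu and Takahashi [16] approximated points of $F(S)$ by the iteration
$$x_{n+1}=\alpha_nx+(1-\alpha_n)\frac1{t_n}\int_0^{t_n}T(s)x_n\,ds,\qquad t_n\to\infty.$$
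For a single mapping $T$, Marino and Xu [10] combined the methods of Moudafi [12] and Yamada [20] into
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n.$$
Kamraksa and Wangkeeree [8] studied a semigroup together with a generalized equilibrium problem. Buong and Duong [6] allowed the bifunction and the semigroup to act on different sets. Sahebi and Ebrahimi [15] then considered the following scheme, where $x_1\in H$, $u_n^{(i)}\in C_1$ and $1\le i\le k$:
$$\begin{cases}
F_i(u_n^{(i)},y)+\langle\Psi_ix_n,y-u_n^{(i)}\rangle+\dfrac1{r_n}\langle y-u_n^{(i)},u_n^{(i)}-x_n\rangle\ge0\quad\text{for all }y\in C_1,\\[2mm]
\omega_n=\dfrac1k\displaystyle\sum_{i=1}^ku_n^{(i)},\qquad\Lambda_n=\dfrac1{t_n}\displaystyle\int_0^{t_n}T(s)P_{C_2}\omega_n\,ds,\\[2mm]
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\Lambda_n.
\end{cases}\tag{1.1}$$
Under (A1)–(A4), the first line has exactly one solution $u_n^{(i)}$ whenever $r_n>0$ [5, 7]. This fact serves only to make the scheme well defined.

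**Theorem 1.1** ([15, Theorem 3.2]). *Let the data be as listed in Theorem 3.1 below; in particular, $\Omega=F(S)\cap\bigcap_{i=1}^kGEPS(F_i,\Psi_i)$ is nonempty. Assume conditions* (C1)–(C3) *of that theorem, together with*
$$|r_{n+1}-r_n|\to0,\qquad t_n\to\infty,\qquad\sup_n|t_{n+1}-t_n|<\infty.\tag{1.2}$$
*Then $\{x_n\}$ converges strongly to the point $\bar x\in\Omega$ satisfying*
$$\langle(A-\gamma f)\bar x,\bar x-x\rangle\le0\quad\text{for all }x\in\Omega.\tag{1.3}$$

The proof in [15] first bounds the iterates. It then obtains $x_{n+1}-x_n\to0$ from resolvent estimates and Suzuki's lemma [17], and shows in turn that several other differences vanish. It ends with the ergodic lemma of [16], the demiclosedness principle and Xu's lemma [19].

The shortest alternative that we know starts from Maingé's technique [9]; see also [14]. Aoyama, Kimura and Kohsaka [2] proved strong convergence of
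$$x_{n+1}=\alpha_nu+(1-\alpha_n)U_nx_n,\qquad\alpha_n\to0,\quad\textstyle\sum\alpha_n=\infty,$$
for strongly quasinonexpansive sequences $\{U_n\}$ that have a common fixed point and a demiclosedness property; see [1, Theorem 5.3], and [3] for a viscosity version. This approach already dispenses with conditions on successive differences. To reach Theorem 1.1 by it, one must still verify both properties for the composite mappings in (1.1) and pass from the anchor $u$ to the pair $(A,f)$. The general theorem itself rests on a boundedness step, a case distinction with an auxiliary index sequence, and Xu's lemma.

The purpose of this paper is to prove Theorem 1.1 directly, with (1.2) weakened to $\liminf t_n>0$. We collect all the errors of the $n$th step in one number $d_n$ and prove one inequality for it. That inequality shows that, eventually, every step either ends close to $\bar x$ or reduces $\|x_n-\bar x\|^2$ by a fixed multiple of $\alpha_n$. Two choices keep the argument short.

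- The number $d_n$ contains the mean square distance from $x_n$ to the orbit being averaged. A triangle inequality then replaces the ergodic lemma.
- The inequality confines the exceptional iterates to a ball. Hence boundedness need not be known beforehand.

Several ideas are borrowed. Looking only at the steps where the distance fails to decrease is the idea behind [9, 14]. Barros, Guigues, Behling and Santos [4] use a descent inequality with a residual and a level-crossing argument for Halpern's iteration in $\mathbb R^n$. Suzuki [18] showed, for an implicit scheme, that means over a bounded time interval suffice to find points of $F(S)$. Weak limits are identified below by the arguments of Minty [11] and Opial [13]. No result of these papers is invoked in the proof.

## 2. Preliminaries and Lemmas

In this section $C\subset H$ is nonempty, closed and convex, $F:C\times C\to\mathbb R$ satisfies (A1)–(A4), and $\Psi$ is $\mu$-inverse strongly monotone. The bifunction
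$$\Phi(x,y)=F(x,y)+\langle\Psi x,y-x\rangle$$
also satisfies (A1)–(A4), since $\Psi$ is monotone and continuous. Lemmas 2.1, 2.2 and 2.4 are standard, and we prove them so that all the work is visible.

**Lemma 2.1.** *$GEPS(F,\Psi)=\{\xi\in C:\Phi(y,\xi)\le0\text{ for all }y\in C\}$. In particular, this set is closed and convex.*

**Proof.** The inclusion $\subset$ follows from (A2). Let $\xi$ belong to the right side, let $y\in C$, and put $y_\theta=\theta y+(1-\theta)\xi$ for $0<\theta<1$. Then
$$0=\Phi(y_\theta,y_\theta)\le\theta\Phi(y_\theta,y)+(1-\theta)\Phi(y_\theta,\xi)\le\theta\Phi(y_\theta,y),$$
so (A3) gives $\Phi(\xi,y)\ge0$. The last assertion follows from (A4). $\square$

**Lemma 2.2.** *Let $x\in H$, $r>0$ and $u\in C$ satisfy*
$$F(u,y)+\langle\Psi x,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.\tag{2.1}$$
*Then*

(a) $\|u-q\|^2\le\|x-q\|^2-\big(1-\frac r{2\mu}\big)\|x-u\|^2$ *for all $q\in GEPS(F,\Psi)$;*

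(b) $\Phi(y,u)\le\big(\frac1\mu+\frac1r\big)\|x-u\|\,\|y-u\|$ *for all $y\in C$.*

**Proof.** (a) Put $w=\Psi x-\Psi q$. Add $\Phi(q,u)\ge0$ to (2.1) with $y=q$, and use (A2). This gives
$$\tfrac1r\langle x-u,u-q\rangle\ge\langle w,u-q\rangle\ge\mu\|w\|^2-\|w\|\,\|x-u\|\ge-\tfrac1{4\mu}\|x-u\|^2.$$
Insert this in $\|x-q\|^2=\|x-u\|^2+2\langle x-u,u-q\rangle+\|u-q\|^2$.

(b) By (A2) and (2.1),
$$\Phi(y,u)\le-\Phi(u,y)\le\big\langle\Psi x-\Psi u+\tfrac1r(u-x),\,y-u\big\rangle,$$
and $\Psi$ is $1/\mu$-Lipschitz. $\square$

**Lemma 2.3.** *Let $\{T(s)\}$ be a nonexpansive semigroup on $C$. For $x\in H$, $v,\xi\in C$ and $0<h\le t/2$,*
$$\|x-T(h)\xi\|\le\|x-\xi\|+\frac4t\int_0^t\|x-T(s)v\|\,ds.$$

**Proof.** Since $\|T(s+h)v-T(h)\xi\|\le\|T(s)v-\xi\|$, we have
$$\|x-T(h)\xi\|\le\|x-T(s+h)v\|+\|T(s)v-x\|+\|x-\xi\|.\tag{2.2}$$
Take the mean over $s\in[0,t/2]$. $\square$

**Lemma 2.4.** *Let $G:H\to H$ be $L$-Lipschitz with $\langle Gx-Gy,x-y\rangle\ge\tau\|x-y\|^2$, where $L\ge\tau>0$. Then exactly one $\bar x\in C$ satisfies $\langle G\bar x,\bar x-x\rangle\le0$ for all $x\in C$. For each $\theta>0$, this condition is equivalent to $\bar x=P_C(I-\theta G)\bar x$.*

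**Proof.** The equivalence is the characterization of $P_C$. For $\theta=\tau/L^2$, expanding the square shows that $I-\theta G$ has Lipschitz constant at most $\sqrt{1-\tau^2/L^2}<1$. Banach's contraction principle applies to $P_C(I-\theta G)$. $\square$

## 3. Explicit viscosity iterative algorithm

We first establish the two properties of the scheme on which convergence depends.

**Theorem 3.1.** *Suppose that*

- *$C_1$ and $C_2$ are nonempty closed convex subsets of $H$;*
- *each $F_i:C_1\times C_1\to\mathbb R$, $1\le i\le k$, satisfies* (A1)–(A4)*;*
- *each $\Psi_i:H\to H$ is $\mu_i$-inverse strongly monotone, and $\mu=\min_i\mu_i$;*
- *$f:H\to H$ is a $\rho$-contraction;*
- *$A$ is a bounded linear operator on $H$, strongly positive with coefficient $\lambda$, and $0<\gamma<\lambda/\rho$;*
- *$S=\{T(s):s\ge0\}$ is a nonexpansive semigroup on $C_2$, and $\Omega=F(S)\cap\bigcap_{i=1}^kGEPS(F_i,\Psi_i)\ne\emptyset$.*

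*Let $\{x_n\}$ be generated by* (1.1), *where $\alpha_n,\beta_n\in[0,1]$ and $r_n,t_n>0$ satisfy*

(C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C3) $0<b\le r_n\le a<2\mu$ *for some constants $a,b$;*

(C4) $\liminf t_n>0$.

*Write $G=A-\gamma f$, $\tau=\lambda-\gamma\rho$, $v_n=P_{C_2}\omega_n$ and $z_n=\beta_nx_n+(1-\beta_n)\Lambda_n$. Define $d_n\ge0$ by*
$$d_n^2=\frac1k\sum_{i=1}^k\|x_n-u_n^{(i)}\|^2+\frac1{t_n}\int_0^{t_n}\|x_n-T(s)v_n\|^2\,ds+\|x_{n+1}-z_n\|^2.$$
*Then the following hold.*

(i) *There are $c>0$ and $N$ such that, for all $q\in\Omega$ and $n\ge N$,*
$$c\,d_n^2+\alpha_n\big(\tau\|x_{n+1}-q\|^2+2\langle Gq,x_{n+1}-q\rangle\big)\le\|x_n-q\|^2-\|x_{n+1}-q\|^2.\tag{3.1}$$

(ii) *If $d_n\to0$ and $x_{n+1}\rightharpoonup\xi$ along a subsequence of indices $n$, then $\xi\in\Omega$.*

**Proof.** By the Cauchy–Schwarz inequality,
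$$\|x_n-\omega_n\|\le d_n,\qquad\|x_n-\Lambda_n\|\le\frac1{t_n}\int_0^{t_n}\|x_n-T(s)v_n\|\,ds\le d_n.\tag{3.2}$$
The point $z_n$ lies on the segment from $x_n$ to $\Lambda_n$, and $\|x_{n+1}-z_n\|\le d_n$. Therefore
$$\|x_{n+1}-x_n\|\le2d_n,\qquad\|x_{n+1}-\Lambda_n\|\le2d_n.\tag{3.3}$$

**(i)** Put $\kappa=1-a/(2\mu)\in(0,1)$. By (C2), there is $c>0$ with $2c\le\kappa\beta_n(1-\beta_n)$ for all large $n$. We consider only such $n$.

Let $q\in\Omega$. The mapping $T(s)P_{C_2}$ is nonexpansive and fixes $q$. So convexity of $\|\cdot\|^2$ and Lemma 2.2(a) give
$$\|T(s)v_n-q\|^2\le\|\omega_n-q\|^2\le\|x_n-q\|^2-\frac\kappa k\sum_{i=1}^k\|x_n-u_n^{(i)}\|^2.$$
Now $z_n$ is the mean of $\beta_nx_n+(1-\beta_n)T(s)v_n$ over $s\in[0,t_n]$. Using convexity again, and the identity
$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2,$$
we obtain
$$\|z_n-q\|^2\le\|x_n-q\|^2-\frac{(1-\beta_n)\kappa}k\sum_{i=1}^k\|x_n-u_n^{(i)}\|^2-\frac{\beta_n(1-\beta_n)}{t_n}\int_0^{t_n}\|x_n-T(s)v_n\|^2\,ds.$$
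The last line of (1.1) says that $z_n=x_{n+1}+\alpha_ng_n$, where $g_n=A\Lambda_n-\gamma f(x_n)$. Hence
$$\|z_n-q\|^2=\|x_{n+1}-q\|^2+2\alpha_n\langle g_n,x_{n+1}-q\rangle+\|x_{n+1}-z_n\|^2.$$
Each of $(1-\beta_n)\kappa$, $\beta_n(1-\beta_n)$ and $1$ is at least $2c$. Comparing the two formulas for $\|z_n-q\|^2$ therefore yields
$$2c\,d_n^2+2\alpha_n\langle g_n,x_{n+1}-q\rangle\le\|x_n-q\|^2-\|x_{n+1}-q\|^2.\tag{3.4}$$

Put $L=\|A\|+\gamma\rho$. Then $G$ is $L$-Lipschitz and $\langle Gx-Gy,x-y\rangle\ge\tau\|x-y\|^2$. By (3.3), $\|g_n-Gx_{n+1}\|\le2Ld_n$. Consequently
$$\begin{aligned}
2\langle g_n,x_{n+1}-q\rangle&\ge2\langle Gq,x_{n+1}-q\rangle+2\tau\|x_{n+1}-q\|^2-4Ld_n\|x_{n+1}-q\|\\
&\ge2\langle Gq,x_{n+1}-q\rangle+\tau\|x_{n+1}-q\|^2-\frac{4L^2}\tau d_n^2.
\end{aligned}$$
Substitute this in (3.4). As soon as $4L^2\alpha_n/\tau\le c$, the result is (3.1).

**(ii)** All limits are taken along the given subsequence. By (3.3) and $\|x_n-u_n^{(i)}\|\le\sqrt k\,d_n$, the points $x_n$, $u_n^{(i)}\in C_1$ and $\Lambda_n\in C_2$ converge weakly to $\xi$. In particular they are bounded, and $\xi\in C_1\cap C_2$.

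Let $\Phi_i$ be the bifunction of Section 2 for $(F_i,\Psi_i)$. By (A4), Lemma 2.2(b) and $r_n\ge b$,
$$\Phi_i(y,\xi)\le\liminf\Phi_i(y,u_n^{(i)})\le0\qquad(y\in C_1).$$
Thus $\xi\in GEPS(F_i,\Psi_i)$ by Lemma 2.1.

Let $0<h<\frac12\liminf t_n$. For large $n$, Lemma 2.3 and (3.2) give
$$\|x_n-T(h)\xi\|\le\|x_n-\xi\|+4d_n.\tag{3.5}$$
After squaring, this reads
$$\|\xi-T(h)\xi\|^2+2\langle x_n-\xi,\xi-T(h)\xi\rangle\le8d_n\|x_n-\xi\|+16d_n^2.$$
In the limit, $T(h)\xi=\xi$. Every $s>0$ is an integer multiple of such an $h$, so $\xi\in F(S)$. $\square$

Since (1.2) implies (C4), the next result contains Theorem 1.1.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, $\{x_n\}$ converges strongly to the unique $\bar x\in\Omega$ such that*
$$\langle(A-\gamma f)\bar x,\bar x-x\rangle\le0\quad\text{for all }x\in\Omega.$$
*Equivalently, $\bar x=P_\Omega(I-A+\gamma f)\bar x$.*

**Proof.** The set $\Omega$ is closed and convex, by Lemma 2.1 and Section 1. So Lemma 2.4 provides $\bar x$ and its two descriptions. Put $e_n=\|x_n-\bar x\|$ and fix $\varepsilon>0$. We claim that, for all but finitely many $n$,
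$$e_{n+1}^2\le\max\big\{\varepsilon,\ e_n^2-\tfrac12\tau\varepsilon\alpha_n\big\}.\tag{3.6}$$

Suppose that (3.6) fails at some $n\ge N$. Then $e_{n+1}^2>\varepsilon$ and $e_n^2-e_{n+1}^2<\frac12\tau\alpha_ne_{n+1}^2$. Thus (3.1), with $q=\bar x$, gives
$$c\,d_n^2+\tfrac12\tau\alpha_ne_{n+1}^2<2\alpha_n\langle G\bar x,\bar x-x_{n+1}\rangle.\tag{3.7}$$
This forces $\alpha_n>0$ and
$$\tfrac14\tau\varepsilon<\tfrac14\tau e_{n+1}^2<\langle G\bar x,\bar x-x_{n+1}\rangle\le\|G\bar x\|\,e_{n+1}.\tag{3.8}$$
It follows from (3.8), and then from (3.7), that
$$e_{n+1}<\frac{4\|G\bar x\|}\tau,\qquad c\,d_n^2<\frac{8\|G\bar x\|^2}\tau\,\alpha_n.$$
If there were infinitely many such $n$, then along a subsequence of them we would have $d_n\to0$ and $x_{n+1}\rightharpoonup\xi$ for some $\xi$. Theorem 3.1(ii) gives $\xi\in\Omega$, while (3.8) gives $\langle G\bar x,\bar x-\xi\rangle\ge\tau\varepsilon/4>0$. This contradicts the definition of $\bar x$ and proves the claim.

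Let (3.6) hold for all $n\ge m$. If $e_n^2>\varepsilon$ for every $n>m$, then $e_n^2$ drops by at least $\frac12\tau\varepsilon\alpha_n$ at each of these steps, which is impossible because $\sum\alpha_n=\infty$. Hence $e_n^2\le\varepsilon$ for some $n>m$, and (3.6) preserves this bound from then on. Since $\varepsilon$ is arbitrary, $x_n\to\bar x$. $\square$

The conclusions of [15, Theorem 3.1], which prepare the convergence proof there, now follow from it.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1,*

(i) *$\{x_n\}$ is bounded;*

(ii) *$\|\Psi_ix_n-\Psi_ix^*\|\to0$ for all $i$ and all $x^*\in\Omega$;*

(iii) *$\|x_n-\Lambda_n\|\to0$ and $\|\omega_n-\Lambda_n\|\to0$.*

**Proof.** Part (i) is clear. Adding $\Phi_i(\bar x,x^*)\ge0$ and $\Phi_i(x^*,\bar x)\ge0$ and using (A2) gives $\langle\Psi_i\bar x-\Psi_ix^*,\bar x-x^*\rangle\le0$. Hence $\Psi_i\bar x=\Psi_ix^*$, and (ii) follows by continuity. Finally, (3.1) with $q=\bar x$ shows that $d_n\to0$, so (iii) follows from (3.2). $\square$

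## 4. Application

The same argument applies when the semigroup is replaced by one mapping or by its Cesàro means.

**Corollary 4.1.** *In Theorem 3.1, replace $S$ by a nonexpansive mapping $T:C_2\to C_2$, and assume that $\Omega=F(T)\cap\bigcap_{i=1}^kGEPS(F_i,\Psi_i)\ne\emptyset$. Keep the other data and* (C1)–(C3). *In* (1.1), *use one of the two rules*
$$\Lambda_n=TP_{C_2}\omega_n\qquad\text{or}\qquad\Lambda_n=\frac1{n+1}\sum_{l=0}^nT^lP_{C_2}\omega_n.$$
*Then $\{x_n\}$ converges strongly to the unique $\bar x\in\Omega$ satisfying* (1.3).

**Proof.** Replace the integral mean in $d_n^2$ by $\|x_n-Tv_n\|^2$ or by $\frac1{n+1}\sum_{l=0}^n\|x_n-T^lv_n\|^2$, respectively. The proofs in Section 3 carry over once (3.5) is verified with $T$ in place of $T(h)$. For the first rule, since $\xi\in C_2$,
$$\|x_n-T\xi\|\le\|x_n-Tv_n\|+\|\omega_n-\xi\|\le\|x_n-\xi\|+2d_n.$$
For the second rule, as in (2.2),
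$$\|x_n-T\xi\|\le\|x_n-T^{l+1}v_n\|+\|T^lv_n-x_n\|+\|x_n-\xi\|.$$
The mean of the right side over $0\le l\le n-1$ is at most $\|x_n-\xi\|+\frac{2(n+1)}nd_n\le\|x_n-\xi\|+4d_n$. $\square$

## 5. Numerical Examples

Both examples can be checked by hand. In each of them $C_1=C_2=H$, $k=1$, $F_1=0$, $\gamma=1$, $\alpha_n=\frac1{2n}$ and $\beta_n=\frac12$.

**Example 5.1.** Let $H=\mathbb R^2$, $f\equiv(1,0)$ and
$$\Psi_1(p,p')=(0,p'),\qquad T(s)(p,p')=(p,e^{-s}p'),\qquad A(p,p')=(p-p',p+p').$$
Then $\mu_1=\lambda=1$ and $\Omega=\mathbb R\times\{0\}$. Take $t_n=1$ and $r_n=1+\frac12(-1)^n$, so that (1.2) fails while (C1)–(C4) hold. Since $G(p,0)=(p-1,p)$, Theorem 3.2 gives $x_n\to(1,0)$ from every starting point.

Here $A$ is not self-adjoint, and
$$\|(1-\beta_n)I-\alpha_nA\|=\sqrt{(\tfrac12-\alpha_n)^2+\alpha_n^2}>1-\beta_n-\alpha_n\lambda.$$
So the operator norm estimate that opens the proof in [15] does not hold for this $A$. Section 3 makes no use of that estimate.

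**Example 5.2.** Condition (C4) cannot simply be deleted. Let $H=\mathbb R$, $\Psi_1=0$, $T(s)x=e^{-s}x$, $A=I$, $f\equiv1$, $r_n=1$ and $t_n=2/n$. Then $\Omega=\{0\}$, and all hypotheses other than (C4) hold. Since $(1-e^{-t_n})/t_n\ge1-t_n/2=1-2\alpha_n$, we have, whenever $x_n\ge0$,
$$x_{n+1}=\alpha_n+\tfrac12x_n+\big(\tfrac12-\alpha_n\big)\frac{1-e^{-t_n}}{t_n}\,x_n\ge\alpha_n+(1-2\alpha_n)x_n.$$
Starting from $x_1=1$, induction gives $x_n\ge\frac12$ for all $n$. Thus $\{x_n\}$ does not converge to the point of $\Omega$.
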